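# A Direct Proof of Freund's Characterization of Hidden Minimum-Norm Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Freund proved that the objective function of a feasible convex quadratic program can be monotonically transformed to a Euclidean norm derived from its Hessian if and only if a certain linear inequality system is solvable, and likewise for a feasible dual program. His proof of necessity quotes a general theorem of the alternative. We give a short, self-contained proof that constructs the solution instead: one linear equation supplies the multipliers, and one shortest vector corrects their signs. We also shorten the proof of his criterion for $Az\le b$ to be solvable when $Ax\ge b$ is solvable and has no parallel redundant constraint.

**Key Words:** Quadratic program, minimum norm problem, always-active constraint, Farkas' lemma.

**Running Header:** A Direct Proof for Hidden Norms.

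---

Let $Q$ be a symmetric positive semi-definite matrix, and consider the program

$$\text{QP:}\qquad \underset{x}{\text{minimize}}\quad f(x)=\tfrac12x^tQx+q^tx\qquad\text{subject to:}\quad Ax\ge b,$$

together with its dual in the sense of Dorn [2],

$$\text{QD:}\qquad \underset{y,\lambda}{\text{maximize}}\quad -\tfrac12y^tQy+b^t\lambda\qquad\text{subject to:}\quad -Qy+A^t\lambda=q,\quad\lambda\ge0.$$

Writing $\|\cdot\|$ for the Euclidean norm, we call $\|Cx+d\|$ a *hidden norm* of QP if $C^tC=Q$ and, for all feasible $x$ and $x'$,

$$f(x)\ge f(x')\iff\|Cx+d\|\ge\|Cx'+d\|.$$

The same equivalence for strict inequalities follows by negation. In the language of Freund [3], such a norm is "derived from $Q$" and "monotonically transformable." Minimizing it over the feasible region is equivalent to solving QP. This gives QP a geometric meaning and brings it within the scope of gauge duality, see [4] and [5].

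The main theorem of [3], stated there as Propositions 1–4, determines which feasible programs QP and QD have hidden norms. The aim of this note is to prove that theorem more simply. The gauge-dual reformulations that conclude [3] are not treated.

The substance of the theorem is the necessity of its conditions. The argument in [3], which is the only earlier proof we know of, applies a general theorem of the alternative and then distinguishes two cases according to the value of a homogenizing scalar. The existence of nonnegative multipliers is thereby left to Farkas' lemma. The usual proofs of that lemma require the closedness of finitely generated cones, an elimination or induction, or the termination of an algorithm; see, for example, Dax [1]. The proof below needs none of these. It works at a feasible point with the fewest active constraints, where the signs of the multipliers can be ignored at first and repaired afterwards. Its only tools are linear algebra and the existence of a shortest vector in a nonempty closed set.

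We begin with sufficiency, which is obtained, as in [3], by completing the square.

<u>Proposition 1</u>. Suppose $(\pi,\delta,s)$ solves the system (1):

$$A^t\pi+Qs=q\tag{1.1}$$
$$A^t\delta-Qs=-q\tag{1.2}$$
$$b^t\pi+b^t\delta\ge0\tag{1.3}$$
$$\pi\ge0,\quad\delta\ge0.\tag{1.4}$$

Then $\|Mx+Ms\|$ is a hidden norm of QP whenever $M^tM=Q$.

<u>Proof</u>: Put $g=q-Qs=A^t\pi=-A^t\delta$. Any two feasible points satisfy
$$g^t(x-x')=\pi^tAx+\delta^tAx'\ge b^t\pi+b^t\delta\ge0,$$
so by symmetry $g^tx$ is constant on the feasible region. Hence so is $f(x)-\frac12\|Mx+Ms\|^2=g^tx-\frac12s^tQs$. [X]

<u>Proposition 2</u>. If QP is feasible and has a hidden norm $\|Cx+d\|$, then (1) has a solution.

<u>Proof</u>: Choose a feasible $\bar x$ with as few active constraints as possible, and let $B$ consist of the rows of $A$ that are active at $\bar x$. If $Bh\ge0$, then for small $\varepsilon>0$ the point $\bar x+\varepsilon h$ is feasible and has no new active constraint. This has two consequences.

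(a) *If $Bh\ge0$, then $Bh=0$.* Otherwise $\bar x+\varepsilon h$ would have fewer active constraints than $\bar x$.

(b) *If $Bh=0$ and $Qh=0$, then $q^th=0$.* Indeed $\|Ch\|^2=h^tQh=0$, so the step from $\bar x$ to $\bar x+\varepsilon h$ leaves the hidden norm unchanged, while it changes $f$ by $\varepsilon q^th$.

By (b), $q$ lies in the span of the rows of $B$ and $Q$. That is, for some $u$ and $s$,

$$B^tu+Qs=q.\tag{$*$}$$

If $B$ has no rows, then $(0,0,s)$ solves (1). Otherwise, let $p$ be a shortest vector in
$$K=\Big\{\sigma+Bh\ \Big|\ \sigma\ge0,\ \sum_i\sigma_i=1,\ h\in R^n\Big\}.$$
This set is closed and convex, being the sum of a compact simplex and a subspace, and $0\notin K$ by (a). Since $p+Bh\in K$ for every $h$, minimality gives $B^tp=0$. Since the segment from $p$ to the unit vector $e_i$ lies in $K$, minimality also gives $p^t(e_i-p)\ge0$, and so $p_i\ge\|p\|^2>0$ for every $i$.

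Now take $\tau$ large enough that
$$\pi=\tau p+u\qquad\text{and}\qquad\delta=\tau p-u$$
are nonnegative, and extend both by zeros on the inactive rows. Then $(*)$ and $B^tp=0$ give (1.1) and (1.2), and $b^t\pi+b^t\delta=2\tau(B\bar x)^tp=0$ gives (1.3). [X]

<u>Remark 1</u>. The ingredients are classical; what is offered here is their combination into a proof of Freund's theorem. The choice of $\bar x$ is the usual way to isolate always-active constraints, see Schrijver [8, Chapter 8]. That (a) yields $p>0$ with $B^tp=0$ is Stiemke's theorem [9]. The few lines that prove it above are the shortest-vector form of a separation argument familiar from arbitrage theory [6], and the same minimization underlies projection and rescaling algorithms [7]. Adding a large multiple of a positive null vector to correct signs is also a standard device.

<u>Remark 2</u>. Taking $h=x-\bar x$ in (a) shows that the rows of $B$ are active at every feasible $x$. Thus $B$ is the matrix of always-active constraints, and the two proofs show that a feasible QP has a hidden norm exactly when the linear *equation* $(*)$ is solvable. In particular, if $Ax>b$ has a solution, then QP has a hidden norm if and only if $q$ lies in the column space of $Q$.

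We next consider QD. Following [3], a hidden norm of QD is a function $\|Cy+E\lambda+d\|$, with $C^tC=Q$ and $E=0$, that orders the feasible points exactly as the minimand $\frac12y^tQy-b^t\lambda$ does. Remark 3 of [3] observes that the sufficient condition for QD comes from writing QD in primal form. The same substitution settles both directions.

<u>Proposition 3</u>. Suppose $(v,z)$ solves the system (2):

$$Av\ge b\tag{2.1}$$
$$Az\le b\tag{2.2}$$
$$Qv=Qz\tag{2.3}$$
$$q^tv=q^tz.\tag{2.4}$$

Then $\|My-Mz\|$ is a hidden norm of QD whenever $M^tM=Q$. Conversely, if QD is feasible and has a hidden norm, then (2) has a solution.

<u>Proof</u>: Regard QD as an instance of QP in the variables $(y,\lambda)$, with Hessian $\operatorname{diag}(Q,0)$, linear term $(0,-b)$, and each equation written as two inequalities. The two notions of hidden norm agree, because $[C\ \,E]^t[C\ \,E]=\operatorname{diag}(Q,0)$ means that $C^tC=Q$ and $E=0$.

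The equations have net multipliers of unrestricted sign, which we call $-v$ in (1.1) and $z$ in (1.2). The multipliers of $\lambda\ge0$ act as slack variables. With $s$ denoting the $y$-part of the shift, system (1) becomes
$$Av\ge b,\qquad Az\le b,\qquad Qv=Qz=-Qs,\qquad q^t(v-z)\le0.$$
A solution of (2) solves this system with $s=-z$, so Proposition 1, applied with the matrix $[M\ \,0]$, gives the first assertion.

For the converse, Proposition 2 provides a solution of this system. Any feasible $(y,\lambda)$ then gives
$$q^t(v-z)=\lambda^tA(v-z)-y^tQ(v-z)\ge0,$$
and so (2.4) holds as well. [X]

Freund also characterizes the solvability of (2.1) and (2.2) alone [3, Proposition 5]. Let $\chi=\{x\mid Ax\ge b\}$, which when nonempty has recession cone $\operatorname{rec}(\chi)=\{r\mid Ar\ge0\}$. A constraint $A_jx\ge b_j$ is *parallel redundant* if it is redundant and $A_jx$ is constant on $\chi$. The first half of the next proof condenses the argument in [3]. The second half constructs $z$ directly.

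<u>Proposition 4</u>. Suppose that $\chi\ne\emptyset$ and that no constraint is parallel redundant. Then $Az\le b$ has a solution if and only if $\dim\operatorname{rec}(\chi)=\dim\chi$.

<u>Proof</u>: Let $L$ be the span of the differences of points of $\chi$. Since $\operatorname{rec}(\chi)\subseteq L$, the dimensions agree exactly when $\operatorname{rec}(\chi)$ spans $L$. If $Az\le b$, then it does, because for $x,x'\in\chi$ we have $x-x'=(x-z)-(x'-z)$ with both terms in $\operatorname{rec}(\chi)$.

Conversely, suppose that $\operatorname{rec}(\chi)$ spans $L$. Fix $x\in\chi$, and consider any $j$ with $A_jx>b_j$. If $A_j$ vanished on $\operatorname{rec}(\chi)$, constraint $j$ would have constant positive slack on $\chi$. It would then be parallel redundant, since a segment from $x$ to a point violating only constraint $j$ would contain a feasible point where that slack is zero. Hence, after scaling, some $r^j\in\operatorname{rec}(\chi)$ has $A_jr^j=A_jx-b_j$. The point $z=x-\sum_jr^j$, with the sum taken over all such $j$, satisfies $Az\le b$. [X]

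The following example traces the construction of Proposition 2 in a case where $q$ is outside the column space of $Q$.

<u>Example</u>
$$Q=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad q=\begin{bmatrix}0\\1\end{bmatrix},\quad A=\begin{bmatrix}1&-1\\-1&1\\1&0\end{bmatrix},\quad b=\begin{bmatrix}0\\0\\0\end{bmatrix}.$$

We may take $\bar x=(1,1)^t$, so that $B$ consists of the first two rows of $A$. Equation $(*)$ is solved by $u=(0,1)^t$ and $s=(1,0)^t$, and the shortest vector is $p=(\frac12,\frac12)^t$. With $\tau=2$ we obtain $\pi=(1,2,0)^t$ and $\delta=(1,0,0)^t$. The resulting hidden norm is $|x_1+1|$.

## An Application to Linear Inequalities

Because Farkas' lemma was not used above, it can be recovered as a consequence.

<u>Proposition 5</u> (Farkas' lemma). If $Gx\ge0$ implies $q^tx\ge0$, then $q=G^t\mu$ for some $\mu\ge0$.

<u>Proof</u>: Consider QP with $Q=0$ and the constraints $Gx\ge0$, $-q^tx\ge0$. The origin is feasible and $f$ vanishes on the feasible region, so $C=0$, $d=0$ gives a hidden norm. By Proposition 2, $G^t\pi-\pi_0q=q$ for some $\pi\ge0$ and some scalar $\pi_0\ge0$. Take $\mu=\pi/(1+\pi_0)$. [X]

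Thus Freund's theorem contains Farkas' lemma already when $Q=0$, and any proof of it must either quote a result of that strength or establish one. The proof of Proposition 2 replaces both the case analysis in [3] and the theorem of the alternative on which that analysis rests.
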